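\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=(\alph*),topsep=0.2em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\Po}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\Ro}{\mathbf R}
\newcommand{\So}{\mathbf S}
\newcommand{\NN}{\mathbf N}
\newcommand{\Lo}{\mathbf L}
\newcommand{\Pk}{\mathbf P_{\ker(\mathbf A)}}
\newcommand{\Cl}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\Oo}{\mathcal O}
\newcommand{\al}{\alpha}
\newcommand{\ph}{\varphi}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Id}{Id}
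\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\title{Null Space Learning on Arbitrary Signal Classes:\\
Optimal Rates with a Single Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Null space networks are known to inherit the convergence rate of the
classical regularization method that precedes them, provided that the signal
satisfies a source condition. We replace the source condition by a condition
that is necessary and sufficient. The network is allowed to fill in all
components discarded by a spectral cut-off. If any reconstruction method
attains a concave rate on a given signal class, then one such network, the
same for all noise levels, attains this rate up to an absolute constant. We
also determine exactly when the network can be chosen Lipschitz continuous,
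H\"older continuous, or with any other concave modulus. For rates slower than
linear, the construction is an $\M$-regularization method, and in the
Lipschitz case it retains all classical source condition rates. The main tool
is an extension theorem that respects two moduli of continuity at once. For
numerical differentiation we obtain rates that no linear method reaches, and
the exact trade-off between rate and network regularity for signals with a jump.
\end{abstract}

\section{Introduction}

This paper is about the reconstruction problem
\begin{equation}\label{eq:ip}
 \text{recover } x\in\Cl \text{ from } y^\delta=\A x+\xi,
 \qquad \norm{\xi}\le\delta .
\end{equation}
The operator $\A\colon X\to Y$ is nonzero, bounded and linear, $X$ and $Y$ are
real Hilbert spaces, and the signal class $\Cl\subseteq X$ is any nonempty set.
The kernel of $\A$ may be nontrivial and its range need not be closed. The
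quality of a map $\So\colon Y\to X$ is measured by
\[
 \err(\So,\delta)\coloneqq
 \sup\{\norm{\So(y^\delta)-x}\mid x\in\Cl,\ \norm{y^\delta-\A x}\le\delta\}.
\]

\subsection{Regularization by null space networks}

Schwab, Antholzer and Haltmeier \cite{SAH19} combine a classical
regularization $(\B_\al)_{\al>0}$ with a null space network
$\Lo=\Id+\Pk\NN$, where $\NN\colon X\to X$ is Lipschitz continuous. They show
that $\Lo\circ\B_\al$ gives an \emph{$\M$-regularization method} with
$\M=\Lo(\ker(\A)^\perp)$. This means that for every $y\in\dom(\A^+)$ the chosen
parameter tends to zero and the reconstruction tends to $\Lo(\A^+y)$ as
$\delta\to0$, uniformly over $\norm{y^\delta-y}\le\delta$. Their main
quantitative result \cite[Theorem~2.8]{SAH19} is the rate
$\Oo(\delta^{2\mu/(2\mu+1)})$, for filters of sufficient qualification, on
\begin{equation}\label{eq:source}
 \M_{\mu,\rho}\coloneqq\{\Lo((\A^*\A)^\mu w)\mid\norm w\le\rho\}.
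\end{equation}

This is the rate of $\B_\al$ itself, and for injective $\A$ the network has no
effect. In \cite[Theorem~3.4]{SAH19} the projection may be replaced by operators
$\Q_\al$ that converge to it in norm. If $\ran(\A)$ is not closed, this
excludes the natural choice $\Q_\al=\Id-\B_\al\A$, because then
$\norm{\Q_\al-\Pk}\ge1$ for every bounded filter.

\subsection{Learning beyond the null space}

The regularizing networks of \cite{SAH20} depend on $\al$, are uniformly
Lipschitz, and may act outside the kernel. Their rates rest on the assumption
that a distance function defined by the networks decays fast enough. That
paper leaves open how to describe the signal sets on which rates hold for a
truncated SVD layer, and how to obtain rates for a Tikhonov layer.
Data-proximal networks \cite{FGH} need only a calmness assumption, but the
rates proved for them do not exceed the rate of the initial reconstruction.
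Extensions to nonlinear operators and to variational selections appear in
\cite{BHHS,GNS}, and \cite{HH} is a recent account. A two-point lower bound on
the sensitivity of an accurate network is given in \cite{Kel}. To our
knowledge, it has not been determined which rates such networks can attain on
a given class.

\subsection{Relaxed null space networks and main results}

We consider the two-step method
\begin{equation}\label{eq:R}
 \Ro_\al\coloneqq(\Id+\Q_\al\NN)\circ\B_\al,\qquad \Q_\al\coloneqq\Id-\B_\al\A,
\end{equation}
where $\B_\al$ is the spectral cut-off. This architecture is due to
\cite{SAH19,SAH20}. We require that $\NN$ does \emph{not} depend on $\al$. If
$\NN$ takes values in $\ker(\A)$, then \eqref{eq:R} equals $\Lo\circ\B_\al$.
For concave moduli $\psi$ and $\ph$, the relevant condition on $\Cl$ is
\begin{equation}\label{eq:nsp}
 \norm h\le\psi(\norm u)+\ph(\norm{\A(h-u)})
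 \qquad\text{for all } h\in\Cl-\Cl,\ u\in X .
\end{equation}
Our results are as follows.
\begin{itemize}
\item Under \eqref{eq:nsp} there is one network with modulus of continuity
$68\psi$ whose error on $\Cl$ is at most $24\ph(\delta)$ for every $\delta>0$
(Theorem~\ref{thm:main}).
\item On bounded classes, \eqref{eq:nsp} is also necessary up to constants,
even for arbitrary methods of comparable stability
(Corollary~\ref{cor:iff}). The sets \eqref{eq:source} are a special case. For
uniform rates, this answers the first question from \cite{SAH20} above.
\item If $\ph(\delta)/\delta\to\infty$, a single parameter rule gives an
$\M$-regularization method with rate $\ph$ on $\Cl$. For linear $\psi$ it also
has the rate $\Oo(\delta^{2\mu/(2\mu+1)})$ at every element of every set
$\M_{\mu,\rho}$, without knowledge of $\mu$ or $\rho$
(Theorem~\ref{thm:adapt}).
\item With a Tikhonov layer the same network attains the rate $\ph$ when it is
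applied repeatedly, whereas one application of a fixed Lipschitz network
cannot in general beat $\delta^{4/5}$ (Section~\ref{ssec:filters}).
\end{itemize}

Several ingredients come from earlier work. Condition \eqref{eq:nsp} is a form
of the robust null space property of Bourrier, Davies, Peleg, P\'erez and
Gribonval \cite{BDPPG}, who build on \cite{CDD}. They show that it
characterizes the existence of instance optimal decoders, and our necessity
argument is of the same kind. Their decoders, like the optimal decoders in
\cite{GCAH}, are defined by minimization over the class and need not be
continuous. Kirszbraun's theorem has been used to construct Lipschitz
decoders, for example in \cite{CDPW}, and extension with one concave modulus
goes back to \cite{GZ}. The Gaussian embedding of truncated metrics is taken
from \cite{Sch,MN}. The new step is to meet two moduli and all noise levels
with one network of the form \eqref{eq:R}, and to do so without losing the
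classical rates outside the class.

\subsection{Outline}

Section~\ref{sec:theory} studies condition \eqref{eq:nsp} and proves the
extension result. Section~\ref{sec:deep} derives the rates and then treats
other filters, training, and two examples. Section~\ref{sec:conclusion} gives a
summary and lists what remains open.

\section{A theory of stably recoverable classes}\label{sec:theory}

Let $\Po_\al$ be the spectral projection of $\A^*\A$ for $[\al,\infty)$. The
spectral cut-off is $\B_\al=g_\al(\A^*\A)\A^*$, where $g_\al(\lambda)=1/\lambda$
for $\lambda\ge\al$ and $g_\al(\lambda)=0$ otherwise. Then $\B_\al\A=\Po_\al$,
the operators $\Q_\al=\Id-\Po_\al$ and $\A\B_\al$ are orthogonal projections, and
\begin{equation}\label{eq:cut}
 \norm{\B_\al}\le\al^{-1/2},\qquad \norm{\A\Q_\al}\le\al^{1/2}.
\end{equation}

\subsection{The null space property}

A \emph{modulus} is a continuous, concave, nondecreasing function
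$\ph\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Every modulus
is subadditive, $\ph(t)/t$ is nonincreasing, and
$\ph(ct)\le\max\{1,c\}\ph(t)$. For two moduli $\psi,\ph$ put
\[
 K(h)\coloneqq\inf_{u\in X}\big[\psi(\norm u)+\ph(\norm{\A(h-u)})\big].
\]
The function $K$ is even and subadditive, and $K(h)=0$ holds if and only if
$\A h=0$. Since $\Po_\al$ increases neither $\norm{\cdot}$ nor $\norm{\A\,\cdot}$,
\begin{equation}\label{eq:K}
 K(\Po_\al h)\le K(h)\le\min\{\psi(\norm h),\ph(\norm{\A h})\}.
\end{equation}

\begin{definition}[Null space property]
The class $\Cl$ satisfies $\mathrm{NSP}(\psi,\ph)$ if \eqref{eq:nsp} holds,
that is, if $\norm{x-x'}\le K(x-x')$ for all $x,x'\in\Cl$.
\end{definition}

This property passes to the closure of $\Cl$, so we may assume that $\Cl$ is
closed whenever we assume it. Then $\A(\Cl)$ is closed as well, because
$\norm{x-x'}\le\ph(\norm{\A x-\A x'})$ on $\Cl$.

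Necessity of the null space property will follow from a two-point estimate;
compare \cite{BDPPG,Kel}.

\begin{lemma}\label{lem:nec}
Let $\So\colon Y\to X$ be any map, $x,x'\in\Cl$, $u\in X$ and
$\delta\ge\norm{\A(x-x'-u)}$. Then
\[
 \norm{x-x'}\le2\err(\So,\delta)+\norm{\So(\A(x'+u))-\So(\A x')}.
\]
\end{lemma}

\begin{proof}
The vector $\A(x'+u)$ is admissible data for $x$, and $\A x'$ is admissible
data for $x'$. Apply the triangle inequality.
\end{proof}

For linear $\psi$ and H\"older rates, the property becomes a cone condition,
similar to those used for inertial manifolds \cite{FST}.

\begin{lemma}\label{lem:cone}
Let $\mu>0$ and $s=2\mu/(2\mu+1)$. Then $\mathrm{NSP}(ct,ct^s)$ holds for some
$c>0$ if and only if there is $c'>0$ with
\begin{equation}\label{eq:cone}
 \norm{\Q_\al h}\le c'(\norm{\Po_\al h}+\al^\mu)
 \qquad\text{for all } h\in\Cl-\Cl,\ \al>0 .
\end{equation}
Every set \eqref{eq:source} with Lipschitz continuous $\NN$ satisfies
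\eqref{eq:cone}.
\end{lemma}

\begin{proof}
With $u=\Po_\al h$, the null space property gives
$\norm h\le c\norm{\Po_\al h}+c(\sqrt\al\norm h)^s$. Hence
$\norm h\le2c\norm{\Po_\al h}$ or $\norm h\le(2c)^{1/(1-s)}\al^\mu$. Conversely,
$\Po_\al h=\Po_\al u+\B_\al\A(h-u)$ and \eqref{eq:cone} imply
\[
 \norm h\le(1+c')\big(\norm u+\al^{-1/2}\norm{\A(h-u)}\big)+c'\al^\mu .
\]
Take $\al=\norm{\A(h-u)}^{2/(2\mu+1)}$, or let $\al\to0$ if this number is zero.

Finally, let $\NN$ be $\ell$-Lipschitz and let $h=\Lo(z)-\Lo(z')$ be a
difference of elements of \eqref{eq:source}. With $k=z-z'$ we have
$\Po_\al k=\Po_\al h$ and $\norm{\Q_\al k}\le2\rho\al^\mu$. Therefore
$\norm{\Q_\al h}\le\norm{\Q_\al k}+\ell\norm k
\le\ell\norm{\Po_\al h}+2(1+\ell)\rho\al^\mu$.
\end{proof}

Condition \eqref{eq:cone} involves only differences of signals. Individual
elements of $\Cl$ need not have any smoothness.

\subsection{Extension with two moduli}

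We use Kirszbraun's theorem in the following form \cite[Chapter~1]{BL}: a
Lipschitz map from any subset of a Hilbert space into a Hilbert space extends
to the whole space with the same Lipschitz constant. To apply it, we first
show that $K$ is equivalent to a Hilbert space distance, with constants that do
not depend on $\A$, $\psi$ or $\ph$.

\begin{lemma}\label{lem:embed}
There are a Hilbert space $H$ and a map $J\colon X\to H$ such that
\[
 K(u-v)\le\norm{J(u)-J(v)}\le8K(u-v)\qquad\text{for all }u,v\in X .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a chain of quadratic forms.} For $j\in\mathbb Z$ let
\[
 a_j\coloneqq\sup_{t>0}\frac{(\psi(t)-2^j)_+}{t},\qquad
 b_j\coloneqq\sup_{t>0}\frac{(\ph(t)-2^j)_+}{t}.
\]
If $t_0>0$ and $\psi(t_0)\le2^j$, then only $t>t_0$ contributes to $a_j$, and so
$a_jt_0\le\psi(t_0)$. In particular $a_j$ is finite. Moreover $a_j$ is
nonincreasing in $j$, and $\psi(t)\le2^j+a_jt$. The same statements hold for
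$b_j$ and $\ph$. Define
\[
 q_j(h)\coloneqq\inf_{u\in X}\big[a_j^2\norm u^2+b_j^2\norm{\A(h-u)}^2\big].
\]
This is the squared distance of $(0,b_j\A h)$ from the linear subspace
$\{(a_ju,b_j\A u)\mid u\in X\}$ of $X\times Y$. Hence $q_j$ is a nonnegative
quadratic form. We have
\begin{equation}\label{eq:q}
 K(h)\le2^{j+1}+\sqrt{2q_j(h)},\qquad
 K(h)<2^j\ \Longrightarrow\ q_j(h)\le K(h)^2 .
\end{equation}
The first statement follows from the affine majorants of $\psi$ and $\ph$. For
the second, take $u$ almost minimal in the definition of $K(h)$. Both summands
are then below $2^j$, so $a_j\norm u\le\psi(\norm u)$ and
$b_j\norm{\A(h-u)}\le\ph(\norm{\A(h-u)})$.

\emph{Step 2: truncated increments.} Since $q_j\ge q_{j+1}$, the increments
$p_j\coloneqq q_j-q_{j+1}$ and the pointwise limit
$q_\infty\coloneqq\lim_{j\to\infty}q_j$ are nonnegative quadratic forms, and
$q_m=q_\infty+\sum_{j\ge m}p_j$. Put
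\[
 G(h)\coloneqq q_\infty(h)+\sum_{j\in\mathbb Z}\min\{4^{j+1},p_j(h)\}.
\]
We claim that
\begin{equation}\label{eq:G}
 \tfrac16K(h)^2\le G(h)\le\tfrac{19}{3}K(h)^2 .
\end{equation}
If $K(h)<2^m$, then \eqref{eq:q} gives
$G(h)\le q_m(h)+\sum_{j<m}4^{j+1}\le K(h)^2+\frac43 4^m$. The upper bound
follows by choosing $2^{m-1}\le K(h)<2^m$, or by letting $m\to-\infty$ if
$K(h)=0$.

For the lower bound, suppose first that $p_j(h)\le4^{j+1}$ for all $j$. Then
$G(h)\ge q_j(h)$ for all $j$, and $j\to-\infty$ in \eqref{eq:q} gives
$K(h)^2\le2G(h)$. Otherwise, as $G(h)$ is finite, there is a largest $j$ with
$p_j(h)>4^{j+1}$. Then $G(h)\ge4^{j+1}+q_{j+1}(h)$, and by \eqref{eq:q} and the
Cauchy--Schwarz inequality
\[
 K(h)\le2\cdot2^{j+1}+\sqrt2\sqrt{q_{j+1}(h)}\le\sqrt{6G(h)} .
\]

\emph{Step 3: Gaussian features.} For a nonnegative quadratic form $p$, the
kernel $\exp(-p(u-v))$ is positive definite \cite{Sch}. Its feature map, after
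scaling and translation, yields maps $J_j$ into Hilbert spaces with
$J_j(0)=0$ and
\[
 \norm{J_j(u)-J_j(v)}^2=4^{j+1}\big(1-\exp(-4^{-j-1}p_j(u-v))\big).
\]
Let $J_\infty$ be a linear map into a Hilbert space with
$\norm{J_\infty h}^2=q_\infty(h)$. With $\gamma=1-1/e$ we have
$\gamma\min\{1,t\}\le1-e^{-t}\le\min\{1,t\}$ for $t\ge0$. Hence the orthogonal
sum $\tilde J$ of all these maps is well defined, and
$\gamma G(u-v)\le\norm{\tilde J(u)-\tilde J(v)}^2\le G(u-v)$. By \eqref{eq:G}
and $38/\gamma<64$, the map $J=\sqrt{6/\gamma}\,\tilde J$ has the stated
property.
\end{proof}

The next lemma removes spectral tails in a Lipschitz way. It will confine the
learned correction to $\ker(\A)$ for signals outside the class. Let
$\Pi_0=\Po_1$ and $\Pi_j=\Po_{2^{-j}}-\Po_{2^{1-j}}$ for $j\ge1$. These
projections are mutually orthogonal and sum to $\Id-\Pk$. The tail norms
$t_j(v)\coloneqq\norm{\sum_{i\ge j}\Pi_iv}$ are $1$-Lipschitz in $v$ and
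decrease to zero as $j\to\infty$.

\begin{lemma}\label{lem:tail}
There is a map $T\colon X\times[0,\infty)\to X$ with
\[
 \norm{T(v,\tau)-v}\le2\tau,\qquad
 \norm{T(v,\tau)-T(v',\tau')}\le4\norm{v-v'}+4|\tau-\tau'|,
\]
such that $\Q_\al T(v,\tau)=\Pk T(v,\tau)$ whenever $t_j(v)<\tau$ and
$\al\le2^{-j}$.
\end{lemma}

\begin{proof}
Let $w(\sigma)=\min\{1,(2-\sigma)_+\}$. Set $T(v,0)=v$ and, for $\tau>0$,
\[
 T(v,\tau)\coloneqq v-\sum_{j\ge0}w_j\Pi_jv,\qquad w_j\coloneqq w(t_j(v)/\tau).
\]
If $t_j(v)<\tau$, then $w_i=1$ for all $i\ge j$, which proves the last claim.
Monotonicity of the tail norms gives
\begin{equation}\label{eq:tail}
 \sum_{j\colon t_j(v)<r}\norm{\Pi_jv}^2\le r^2\qquad(r>0),
\end{equation}
and the first estimate follows with $r=2\tau$.

For the second estimate let $d=\norm{v-v'}$ and $\tau\ge\tau'$. The case
$\tau'=0$ follows from the first estimate. Let $\tau'>0$ and denote the weights
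of $(v',\tau')$ by $w_j'$. The function $w$ is $1$-Lipschitz and constant on
$[2,\infty)$, so $|w(\lambda\sigma)-w(\sigma)|\le2(1-\lambda)$ for
$0<\lambda\le1$ and $\sigma\ge0$. With $\lambda=\tau'/\tau$ we obtain
\[
 |w_j-w_j'|\le\min\{1,(d+2(\tau-\tau'))/\tau\}.
\]
Moreover $w_j=w_j'=0$ unless $t_j(v)<2\tau+d$. By \eqref{eq:tail},
\[
 \norm{T(v,\tau)-T(v',\tau')}\le d+(2\tau+d)\sup_j|w_j-w_j'|
 \le4d+4(\tau-\tau').\qedhere
\]
\end{proof}

From now on we use the nondecreasing parameter choice
\begin{equation}\label{eq:alpha}
 \al(\delta)\coloneqq\Big(\frac{\delta}{2\ph(\delta)}\Big)^2 .
\end{equation}
It tends to zero with $\delta$ exactly when $\ph(\delta)/\delta\to\infty$. For
$\ph(t)=ct^{2\mu/(2\mu+1)}$ it has the usual order $\delta^{2/(2\mu+1)}$.

\begin{proposition}\label{prop:ext}
Let $\Cl$ be closed and satisfy $\mathrm{NSP}(\psi,\ph)$. Then there is a map
$\NN\colon X\to X$ with the following properties.
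\begin{enumerate}
\item $\norm{\NN(u)-\NN(v)}\le68K(u-v)$ for all $u,v\in X$.
\item $\norm{\NN(u)-x}\le18K(\Po_{\al(\delta)}(u-x))+4\ph(\delta)$ for all
$u\in X$, $x\in\Cl$ and $\delta>0$.
\item If $\al(\delta)\to0$ as $\delta\to0$ and $\A z\notin\A(\Cl)$, then there
are $\al_0>0$ and a neighborhood of $z$ on which $\Q_\al\NN=\Pk\NN$ for all
$\al\le\al_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: all noise levels are compatible.} Call
$(u,x,\delta)\in X\times\Cl\times(0,\infty)$ admissible if
$\Po_{\al(\delta)}(u-x)=0$. Take admissible triples $(u,x,\delta)$ and
$(u',x',\delta')$ with $\delta\ge\delta'$, and write $h=x-x'$ and
$\al=\al(\delta)$. Since $\al\ge\al(\delta')$, we have
$\Po_\al h=\Po_\al(u-u')$. By \eqref{eq:cut}, \eqref{eq:K} and \eqref{eq:alpha},
\begin{align*}
 \norm h\le K(\Po_\al h)+K(\Q_\al h)
 &\le K(u-u')+\ph(\sqrt\al\norm h)\\
 &\le K(u-u')+\max\{\ph(\delta),\norm h/2\}.
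\end{align*}
Thus $\norm h\le2\max\{K(u-u'),\ph(\delta)\}$, and Lemma~\ref{lem:embed} gives
\begin{equation}\label{eq:comp}
 \norm{x-x'}^2\le4\big(\norm{J(u)-J(u')}^2+\ph(\delta)^2+\ph(\delta')^2\big).
\end{equation}

\emph{Step 2: extension.} Let $(e_x)_{x\in\Cl}$ be the standard orthonormal
basis of $\ell^2(\Cl)$. For each admissible triple, assign the value $x$ to the
point $(J(u),\ph(\delta)e_x)$ of $H\oplus\ell^2(\Cl)$. This is well defined
because the second coordinate determines $x$. For $x\ne x'$, the bracket in
\eqref{eq:comp} is the squared distance of the two points. So the assignment is
$2$-Lipschitz. Let $F$ be a $2$-Lipschitz extension to $H\oplus\ell^2(\Cl)$ and
set $\NN_0(u)\coloneqq F(J(u),0)$. Then
$\norm{\NN_0(u)-\NN_0(v)}\le16K(u-v)$, and $\norm{\NN_0(u)-x}\le2\ph(\delta)$
for admissible triples. For arbitrary $u$, the triple
$(u-\Po_{\al(\delta)}(u-x),x,\delta)$ is admissible. Hence
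\begin{equation}\label{eq:N0}
 \norm{\NN_0(u)-x}\le16K(\Po_{\al(\delta)}(u-x))+2\ph(\delta).
\end{equation}

\emph{Step 3: removal of tails.} Define
\[
 \tau(u)\coloneqq\inf_{x\in\Cl,\ \delta>0}
 \big[K(\Po_{\al(\delta)}(u-x))+\ph(\delta)\big],\qquad
 \NN(u)\coloneqq T(\NN_0(u),\tau(u)).
\]
Subadditivity and \eqref{eq:K} give $|\tau(u)-\tau(v)|\le K(u-v)$. So
Lemma~\ref{lem:tail} yields (a) with the constant $4\cdot16+4$. Claim (b)
follows from \eqref{eq:N0} and $\norm{\NN(u)-\NN_0(u)}\le2\tau(u)$.

In the situation of (c) we have $\tau(z)>0$. Otherwise there are $x_n\in\Cl$
and $\delta_n\to0$ with $K(\Po_{\al(\delta_n)}(z-x_n))\to0$. By \eqref{eq:N0},
$x_n$ converges to $\bar x\coloneqq\NN_0(z)$, and so $\bar x\in\Cl$. For fixed
$\al>0$ and large $n$,
\[
 K(\Po_\al(z-\bar x))\le K(\Po_{\al(\delta_n)}(z-x_n))+\psi(\norm{x_n-\bar x})\to0 .
\]
Hence $\A\Po_\al(z-\bar x)=0$ for all $\al$, which gives the contradiction
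$\A z=\A\bar x$. We can therefore choose $j$ with $t_j(\NN_0(z))<\tau(z)$. By
continuity this inequality persists near $z$, and Lemma~\ref{lem:tail} gives
(c) with $\al_0=2^{-j}$.
\end{proof}

Using \eqref{eq:K} in (b) and letting $\delta\to0$, we also obtain
\begin{equation}\label{eq:retract}
 \norm{\NN(u)-x}\le18K(u-x)\qquad(u\in X,\ x\in\Cl).
\end{equation}

\section{Null space learning at optimal rates}\label{sec:deep}

\subsection{Relaxed null space networks}

The layered networks of \cite[Definition~3.1]{SAH19} admit arbitrary continuous
activations. Accordingly, a \emph{network function} here is any continuous map
$\NN\colon X\to X$. Finite ReLU networks are treated in
Section~\ref{ssec:train}.

\begin{definition}
For a network function $\NN$ we call $(\Id+\Q_\al\NN)_{\al>0}$ a \emph{relaxed
null space network}. We write $\Ro_\al$ for the method \eqref{eq:R} and
$\Lo=\Id+\Pk\NN$ for the associated exact null space network.
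\end{definition}

For $y^\delta=\A x+\xi$, the error of $\Ro_\al$ is
\begin{equation}\label{eq:split}
 \Ro_\al(y^\delta)-x=\B_\al\xi+\Q_\al\big(\NN(\B_\al y^\delta)-x\big).
\end{equation}

\subsection{Convergence and convergence rates}

\begin{theorem}\label{thm:main}
Let $\Cl$ satisfy $\mathrm{NSP}(\psi,\ph)$. The network function $\NN$ of
Proposition~\ref{prop:ext} satisfies
\[
 \norm{\NN(u)-\NN(v)}\le68\min\{\psi(\norm{u-v}),\ph(\norm{\A(u-v)})\}
 \qquad(u,v\in X).
\]
For all $\delta>0$, $x\in\Cl$ and $\norm{y^\delta-\A x}\le\delta$ we have
\[
 \norm{\Ro_{\al(\delta)}(y^\delta)-x}\le24\ph(\delta),\qquad
 \norm{\A\Ro_{\al(\delta)}(y^\delta)-y^\delta}\le12\delta .
\]
\end{theorem}

\begin{proof}
The first claim follows from Proposition~\ref{prop:ext}(a) and \eqref{eq:K}.
Write $\al=\al(\delta)$. We have $\Po_\al(\B_\al y^\delta-x)=\B_\al\xi$ and
$K(\B_\al\xi)\le\ph(\norm{\A\B_\al\xi})\le\ph(\delta)$. So
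Proposition~\ref{prop:ext}(b) gives
$\norm{\NN(\B_\al y^\delta)-x}\le22\ph(\delta)$. Since
$\norm{\B_\al\xi}\le\delta/\sqrt\al=2\ph(\delta)$, the error bound follows from
\eqref{eq:split}. The residual equals
$(\A\B_\al-\Id)\xi+\A\Q_\al(\NN(\B_\al y^\delta)-x)$, and its norm is at most
$\delta+22\sqrt\al\,\ph(\delta)=12\delta$.
\end{proof}

The next two corollaries show that neither the rate nor the hypothesis can be
improved, apart from constants.

\begin{corollary}
Let $\ph$ be a modulus. If arbitrary maps $\So_\delta\colon Y\to X$ satisfy
$\err(\So_\delta,\delta)\le\ph(\delta)$ for all $\delta>0$, then one relaxed
null space network with an a priori parameter choice has error at most
$48\ph(\delta)$ on $\Cl$ for all $\delta>0$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:nec} with $u=0$ gives $\norm h\le2\ph(\norm{\A h})$ on
$\Cl-\Cl$. By subadditivity, $\mathrm{NSP}(2\ph(\norm\A\,\cdot),2\ph)$ holds.
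Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $\Cl$ be bounded and let $\psi,\ph$ be moduli. The following statements are
equivalent, where each is required to hold for some $c,\delta_0>0$.
\begin{enumerate}
\item $\Cl$ satisfies $\mathrm{NSP}(c\psi,c\ph)$.
\item There are a network function with modulus of continuity $c\psi$ and an a
priori choice $\al^\star$ with
$\err(\Ro_{\al^\star(\delta)},\delta)\le c\ph(\delta)$ for $\delta\le\delta_0$.
\item For $\delta\le\delta_0$ there are maps $\So_\delta\colon Y\to X$ with
$\err(\So_\delta,\delta)\le c\ph(\delta)$ and
\[
 \norm{\So_\delta(\A(x+u))-\So_\delta(\A x)}\le c\psi(\norm u)
 \qquad(x\in\Cl,\ \norm u\le1).
\]
\end{enumerate}
For $\psi(t)=t$ and $\ph(t)=t^{2\mu/(2\mu+1)}$ they are also equivalent to the
cone condition \eqref{eq:cone}.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} shows that (a) implies (b). Statement (b) implies (c)
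because $\Ro_\al\circ\A=\Po_\al+\Q_\al\NN\Po_\al$ and $t\le\psi(t)/\psi(1)$ for
$t\le1$. Assume (c) and let $h\in\Cl-\Cl$. If $\norm u\le1$ and
$\norm{\A(h-u)}<\delta_0$, then Lemma~\ref{lem:nec} with
$\delta\downarrow\norm{\A(h-u)}$ gives
$\norm h\le c\psi(\norm u)+2c\ph(\norm{\A(h-u)})$. For all other $u$, the
right-hand side of \eqref{eq:nsp} is at least $\min\{\psi(1),\ph(\delta_0)\}$.
Since $\Cl$ is bounded, (a) follows with a larger constant. The last assertion
is Lemma~\ref{lem:cone}.
\end{proof}

The stability estimate in (c) holds with $\psi(t)=t$ for every two-step method
that has a filter layer, an a priori parameter choice and uniformly Lipschitz
networks. This includes the methods of \cite{SAH20}. Thus, for uniform rates,
training a separate network for each $\al$ gains at most a constant factor.

We next show that the gain on $\Cl$ does not cost the classical rates
elsewhere. Let $\Gamma$ be the orthogonal projection onto
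$\overline{\ran(\A)}$. Following the discrepancy principle \cite{EHN}, let
$\beta=\beta(\delta,y^\delta)$ be the largest of the numbers
$2^{-j}/\log(e+1/\delta)$, $j=0,1,\dots$, for which
$\norm{(\Gamma-\A\B_\beta)y^\delta}\le2\delta$. Define
\begin{equation}\label{eq:rule}
 \al^\star(\delta,y^\delta)\coloneqq
 \begin{cases}
  \max\{\beta,\al(\delta)\}&\text{if }\dist(y^\delta,\A(\Cl))\le\delta,\\
  \beta&\text{otherwise.}
 \end{cases}
\end{equation}

\begin{theorem}\label{thm:adapt}
Let $\Cl$ be closed and satisfy $\mathrm{NSP}(\psi,\ph)$, where
$\ph(\delta)/\delta\to\infty$ as $\delta\to0$. For the network of
Theorem~\ref{thm:main} and the rule \eqref{eq:rule}, the following hold.
\begin{enumerate}
\item $((\Ro_\al)_{\al>0},\al^\star)$ is an $\M$-regularization method, and
$\M=\Lo(\ker(\A)^\perp)$ contains $\Cl$.
\item The error on $\Cl$ is at most $56\ph(\delta)$ for every $\delta>0$.
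\item For every $\mu>0$ and every $x\in\ran(\Lo\circ(\A^*\A)^\mu)$, the error is
$\Oo(\psi(\delta^{2\mu/(2\mu+1)}))$ as $\delta\to0$, uniformly in the noise.
\end{enumerate}
\end{theorem}

For linear $\psi$, part (c) is the rate in \cite[Theorem~3.4]{SAH19}. Here it
holds for all $\mu$ at once, and without norm convergence of $\Q_\al$.

\begin{proof}
Let $y\in\dom(\A^+)$, $z=\A^+y$ and $\norm{y^\delta-y}\le\delta$. The operator
$\Gamma-\A\B_\al$ is an orthogonal projection that maps $y$ to $\A\Q_\al z$. So
the definition of $\beta$ gives $\norm{\A\Q_\beta z}\le3\delta$ and
$\norm{\A(\B_\beta y^\delta-z)}\le3\delta$, as well as
\begin{equation}\label{eq:dp}
 \beta=1/\log(e+1/\delta)\qquad\text{or}\qquad
 \delta<\norm{\A\Q_{2\beta}z}\le\sqrt{2\beta}\,\norm{\Q_{2\beta}z}.
\end{equation}

(a) Both $\beta$ and $\al^\star$ tend to zero uniformly in $y^\delta$. By
\eqref{eq:dp}, $\delta/\sqrt{\al^\star}\le\delta/\sqrt\beta\to0$, and hence
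$\B_{\al^\star}y^\delta\to z$. For $\al=\al^\star$ write
\[
 \Ro_\al(y^\delta)-\Lo(z)=(\B_\al y^\delta-z)
 +\Q_\al\big(\NN(\B_\al y^\delta)-\NN(z)\big)+(\Q_\al-\Pk)\NN(z).
\]
All three terms tend to zero, because $\NN$ is continuous and $\Q_\al\to\Pk$
strongly. For $x\in\Cl$, estimate \eqref{eq:retract} gives $\NN(\A^+\A x)=x$.
Therefore $x=\Lo(\A^+\A x)\in\M$.

(b) For $x\in\Cl$ the first case of \eqref{eq:rule} applies. If
$\beta\le\al(\delta)$, then Theorem~\ref{thm:main} bounds the error by
\begin{equation}\label{eq:case1}
 24\ph(\delta)=12\delta/\sqrt{\al(\delta)}\le12\delta/\sqrt\beta .
\end{equation}
If $\beta>\al(\delta)$, then \eqref{eq:split}, \eqref{eq:retract} and
$\A x=\A z$ bound it by
\begin{equation}\label{eq:case2}
 \delta/\sqrt\beta+18\min\{\ph(3\delta),\psi(\norm{\B_\beta y^\delta-z})\}
 \le56\ph(\delta).
\end{equation}

(c) Let $x=\Lo(z)$ with $z=(\A^*\A)^\mu w$, and put $s=2\mu/(2\mu+1)$. From
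\eqref{eq:dp} and $\norm{\Q_{2\beta}z}\le(2\beta)^\mu\norm w$ we get
$\delta/\sqrt\beta=\Oo(\delta^s)$. The interpolation inequality gives
$\norm{\Q_\beta z}\le\norm{\A\Q_\beta z}^s\norm w^{1-s}=\Oo(\delta^s)$. Hence
$\norm{\B_\beta y^\delta-z}=\Oo(\delta^s)$. Also
$\delta^s=\Oo(\psi(\delta^s))$ by concavity. If $x\in\Cl$, the claim now follows
from \eqref{eq:case1} and \eqref{eq:case2}.

If $x\notin\Cl$, then $\A z\notin\A(\Cl)$, since $\A z=\A x'$ with $x'\in\Cl$
would imply $x=\Lo(\A^+\A x')=x'$. As $\A(\Cl)$ is closed, we have
$\al^\star=\beta$ for small $\delta$. Proposition~\ref{prop:ext}(c) then shows
that $\Ro_\beta(y^\delta)=\Lo(\B_\beta y^\delta)$ for small $\delta$. The error
is therefore at most
$\norm{\B_\beta y^\delta-z}+68\psi(\norm{\B_\beta y^\delta-z})$.
\end{proof}

\subsection{Other reconstruction layers}\label{ssec:filters}

Spectral projections can be expensive to evaluate. Let
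$\tilde\B_\al\colon Y\to X$ be linear, put $\tilde\Q_\al=\Id-\tilde\B_\al\A$, and
assume that for some $c\ge1$ and all $\al>0$
\begin{equation}\label{eq:filter}
 \norm{\A\tilde\B_\al}\le c,\quad \norm{\tilde\Q_\al}\le c,\quad
 \norm{\tilde\B_\al}\le c/\sqrt\al,\quad \norm{\A\tilde\Q_\al}\le c\sqrt\al .
\end{equation}
Tikhonov regularization satisfies \eqref{eq:filter} with $c=1$. We use a
cascade with shared weights, of the type proposed in \cite{AMJ}:
\[
 u_0=\tilde\B_\al y^\delta,\qquad
 u_{k+1}=\tilde\B_\al y^\delta+\tilde\Q_\al\NN(u_k).
\]

\begin{theorem}\label{thm:cascade}
Let $\Cl$ be bounded and satisfy $\mathrm{NSP}(\psi,\ph)$. Let $\NN$ be the
network of Theorem~\ref{thm:main} and choose
$\sqrt\al=\delta/(36c\ph(\delta))$. There is $k(\delta)=\Oo(\log(1/\delta))$ such
that
\[
 \norm{u_k-x}\le108c^2\ph(\delta)\qquad
 (k\ge k(\delta),\ x\in\Cl,\ \norm{y^\delta-\A x}\le\delta).
\]
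If $\ph$ is a multiple of $t^s$ with $s<1$, then
$k(\delta)=\Oo(\log\log(1/\delta))$ suffices.
\end{theorem}

\begin{proof}
Put $v_0=0$, $v_{k+1}=\NN(u_k)$ and $r_k=\norm{v_k-x}/(36c\ph(\delta))$. From
$u_k-x=\tilde\B_\al\xi+\tilde\Q_\al(v_k-x)$ and \eqref{eq:filter} we get
\[
 \norm{u_k-x}\le36c^2(1+r_k)\ph(\delta),\qquad
 \norm{\A(u_k-x)}\le c(1+r_k)\delta .
\]
By \eqref{eq:retract} and \eqref{eq:K},
\[
 r_{k+1}\le\frac{\ph(c(1+r_k)\delta)}{2c\ph(\delta)}\le\frac{1+r_k}{2}.
\]
Hence $r_k\le1+2^{-k}r_0$. For a multiple of $t^s$ the same estimate gives
$r_{k+1}\le\max\{1,r_k\}^s$, and so $r_k\le\max\{1,r_0\}^{s^k}$. Since
$r_0=\Oo(1/\delta)$ uniformly on $\Cl$, we have $r_k\le2$ after the stated number
of steps.
\end{proof}

In particular, the cascade is free of the saturation of Tikhonov
regularization. This fails if a fixed Lipschitz network is applied only once.

\begin{proposition}
Let $X=Y=\ell^2$, $\A e_k=e_k/k$ and $\Cl=\{te_1\mid0\le t\le1\}$, so that
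$\mathrm{NSP}(t,t)$ holds. Let $\tilde\B_\al$ be Tikhonov regularization. There
are no Lipschitz network function $\NN$ and a priori choice $\al\to0$ for which
$u_1$ has worst-case error $o(\delta^{4/5})$ on $\Cl$.
\end{proposition}

\begin{proof}
Assume the contrary, and let $\Lambda\ge1$ be a Lipschitz constant of $\NN$.
Take $k=\lfloor(2\Lambda\al)^{-1/2}\rfloor$. Both $0$ and $\delta e_k$ are
admissible data for $x=0$. We have $\tilde\B_\al(\delta e_k)=be_k$ with
$b\ge\delta k/2$, and the $k$th diagonal entry of $\tilde\Q_\al$ is at most
$\al k^2\le1/(2\Lambda)$. So the two reconstructions differ by at least $b/2$ in
the $k$th coordinate. This forces $\delta/\sqrt\al=o(\delta^{4/5})$, that is,
$\delta^{4/5}=o(\al^2)$.

Now take exact data for $x=(1+\al)e_1/2$. Then $u_0=e_1/2$, and the first
coordinate of $u_1-x$ is $\frac{\al}{1+\al}\big(\nu-\frac{1+\al}{2}\big)$, where
$\nu=\langle\NN(e_1/2),e_1\rangle$. Hence $\nu=1/2+\al/2+o(\al)$. This is
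impossible because $\nu$ does not depend on $\al$.
\end{proof}

\subsection{Network training}\label{ssec:train}

Given training signals $x_1,\dots,x_n\in\Cl$, consider the error functional
\[
 E(\NN)\coloneqq\max_{1\le i\le n}\ \sup_{\delta>0}
 \Big(\norm{\Q_{\al(\delta)}(\NN(\Po_{\al(\delta)}x_i)-x_i)}-4\ph(\delta)\Big)_+ .
\]
A \emph{finite ReLU network} on $X$ is a map $V\circ f\circ V^*$, where
$V\colon\mathbb R^m\to X$ is a linear isometry and
$f\colon\mathbb R^m\to\mathbb R^m$ is a ReLU network. We use that every
continuous piecewise affine map on $\mathbb R^m$ with finitely many pieces is a
ReLU network \cite[Theorem~2.1]{ABMM}.

\begin{proposition}
Let $\Cl$ satisfy $\mathrm{NSP}(\ell t,\ph)$.
\begin{enumerate}
\item For every $\eta>0$ there is a finite ReLU network $\tilde\NN$ with
Lipschitz constant at most $69\ell$ and $E(\tilde\NN)\le\eta$.
\item For every $\Lambda$-Lipschitz network function $\NN$, all $x\in X$,
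$\delta>0$ and $\norm{y^\delta-\A x}\le\delta$,
\[
 \norm{\Ro_{\al(\delta)}(y^\delta)-x}\le
 (2\Lambda+6)\ph(\delta)+E(\NN)+(1+\Lambda)\min_i\norm{x-x_i}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The map $\NN$ of Proposition~\ref{prop:ext} is $68\ell$-Lipschitz and has
$E(\NN)=0$. The set $Z=\{\Po_\al x_i\mid\al>0,\ i\le n\}$ is relatively compact,
because monotone sequences of orthogonal projections converge strongly. Given
$\varepsilon>0$, we can thus choose $V$ with $\norm{VV^*v-v}\le\varepsilon$ for
all $v\in Z\cup\NN(Z)$.

Mollify $V^*\circ\NN\circ V$, which does not increase its Lipschitz constant.
Then interpolate it affinely on a fine uniform triangulation of a cube that
contains $V^*Z$. The interpolants of a smooth map converge uniformly together
with their Jacobians. So we obtain a $69\ell$-Lipschitz piecewise affine map
that is $\varepsilon$-close to $V^*\circ\NN\circ V$ on the cube. Composing it
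with the coordinatewise projection onto the cube gives a ReLU network $f$. The
map $\tilde\NN=V\circ f\circ V^*$ differs from $\NN$ by at most
$(68\ell+2)\varepsilon$ on $Z$, and (a) follows.

(b) Let $\al=\al(\delta)$ and $d=\norm{x-x_i}$. Then
$\norm{\B_\al y^\delta-\Po_\al x_i}\le2\ph(\delta)+d$. The second term in
\eqref{eq:split} therefore has norm at most
$\Lambda(2\ph(\delta)+d)+4\ph(\delta)+E(\NN)+d$, and the first has norm at most
$2\ph(\delta)$.
\end{proof}

The Lipschitz bound in (a) depends neither on $n$ nor on $\eta$. By (b), every
network trained under this bound has the rate $\ph$, down to the level set by
the training error and the distance to the training set.

\subsection{Example: numerical differentiation}

Let $X=Y=L^2(0,1)$ and $(\A x)(r)=\int_0^rx$. This operator is injective, so
exact null space networks reduce to the underlying linear filter method.

\begin{proposition}[Kinks]
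Let $\Cl=\{x_a\mid\frac14\le a\le\frac12\}$ with $x_a(r)=(r-a)_+$. One Lipschitz
relaxed null space network has error at most $120\delta$ on $\Cl$. Every linear
map $\So$ has $\err(\So,\delta)\ge c\delta^{3/5}$ for $\delta\le\delta_0$, where
$c,\delta_0>0$ are absolute constants.
\end{proposition}

\begin{proof}
The difference $h=x_a-x_{a+t}$ satisfies $0\le h\le t$, with $h=t$ on
$[\frac12,1]$. Hence $\norm h\le t\le\sqrt{24}\norm{\A h}$. Since
$\norm\A\le1$, this gives $\mathrm{NSP}(5t,5t)$, and Theorem~\ref{thm:main}
applies.

For $a=\frac14$ and $t\le\frac1{12}$, the function
$g=x_a-3x_{a+t}+3x_{a+2t}-x_{a+3t}$ is supported in $[a,a+3t]$ and has mean
zero. By scaling, $\norm g=c_1t^{3/2}$ and $\norm{\A g}=c_2t^{5/2}$ with
$c_1,c_2>0$. Choose $t$ such that $\norm{\A g}=\delta$. Linearity gives
$\norm{\So\A g-g}\le8\err(\So,\delta)$ and $\norm{\So\A g}\le2\err(\So,\delta)$.
Therefore $\err(\So,\delta)\ge\norm g/10$.
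\end{proof}

Here the parameter \eqref{eq:alpha} is constant. The class also satisfies
$\mathrm{NSP}(5t,5t^s)$ for every $s\in(0,1)$, so Theorem~\ref{thm:adapt} gives
a regularization method on all of $X$ with rate $\delta^s$ on $\Cl$.

\begin{proposition}[Jumps]
Let $\Cl=\{\mathbf 1_{[0,a]}\mid\frac14\le a\le\frac12\}$,
$\theta\in[\frac12,1]$ and $s\in(0,1]$. The rate $\Oo(\delta^s)$ on $\Cl$ is
attained by a $\theta$-H\"older continuous network function with an a priori
parameter choice if and only if
\[
 s\le s_\theta\coloneqq\frac{\theta}{4\theta-1}.
\]
\end{proposition}

\begin{proof}
By Corollary~\ref{cor:iff} we must decide whether
$\mathrm{NSP}(ct^\theta,ct^s)$ holds for some $c$. Up to sign, the nonzero
differences are $h=\mathbf 1_{[a,a+t]}$, with $\norm h=t^{1/2}$. Put
$\kappa=2-1/\theta\in[0,1]$. Then $1-\kappa/2=1/(2\theta)$ and
$1+\kappa/2=1/(2s_\theta)$.

Let $s\le s_\theta$ and $b=t^\kappa/4$. Let $w$ be equal to $1$ on $[a,a+t]$,
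equal to $0$ outside $[a-b,a+t+b]$, and affine in between. Then
$\norm w^2\le6b$, $\norm{w'}^2=2/b$ and $w(1)=0$. For every $u$, integration by
parts gives
\[
 t=\langle h,w\rangle=\langle u,w\rangle-\langle\A(h-u),w'\rangle
 \le\sqrt{6b}\,\norm u+\sqrt{2/b}\,\norm{\A(h-u)}.
\]
Hence $\norm u\ge t^{1/(2\theta)}/6$ or
$\norm{\A(h-u)}\ge t^{1/(2s_\theta)}/6$. In both cases
$\norm h\le6\norm u^\theta+6\norm{\A(h-u)}^s$.

Let $s>s_\theta$ and assume the null space property. If $\kappa=0$, then $u=0$
and $\norm{\A h}\le t$ give $t^{1/2}\le ct^s$, which fails for small $t$. If
$\kappa>0$, fix $m\ge1$ and take $a=\frac14$, $b=mt^\kappa$ and
$u=(t/b)\mathbf 1_{[a,a+b]}$ for small $t$. Then $\norm u=t/\sqrt b$. The
function $\A(h-u)$ is supported in $[a,a+b]$ and bounded by $t$, so its norm is
at most $t\sqrt b$. Dividing \eqref{eq:nsp} by $t^{1/2}$ yields
\[
 1\le cm^{-\theta/2}+cm^{s/2}\,t^{(s/s_\theta-1)/2}.
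\]
Letting first $t\to0$ and then $m\to\infty$ gives a contradiction.
\end{proof}

For $\theta=1$ the best rate is $\delta^{1/3}$. By Corollary~\ref{cor:iff}(c),
this limit also applies to uniformly Lipschitz networks that depend on $\al$,
after any filter layer with an a priori parameter choice. For $\theta=\frac12$
the rate is $\delta^{1/2}$, which no method improves, by Lemma~\ref{lem:nec}
with $u=0$.

\section{Conclusion}\label{sec:conclusion}

We have characterized the concave rates that a relaxed null space network with a
prescribed modulus of continuity can attain on a bounded signal class. A single
network serves all noise levels, and up to constants it matches every
reconstruction method of comparable stability. The source sets of \cite{SAH19}
are one instance of the characterizing condition. In the Lipschitz case, the
network can gain on the given class and still keep the classical rates
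elsewhere.

The network depends on the class and on the two moduli, and it is obtained
from an existence theorem. We have not bounded the size of the approximating
ReLU networks or the cost of training them, and the constants are not
optimized. It also remains open whether the number of cascade steps in
Theorem~\ref{thm:cascade} can be reduced.

\end{document}
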